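\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\PK}{\mathcal{P}_K}
\newcommand{\LL}{\mathcal{L}}

\title{\bf A Two-Copy Proof for Group Permutation Tests in Linear Models:
Validity, Exact Sharpness, and Nonexchangeable Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider testing one coefficient of a fixed-design linear model with the
group version of the permutation-augmented regression test, PALMRT. Li, Zhou
and Zhang (2026) bound its Type I error by $2\alpha$. Their proof, like Guan's
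for random permutations, builds a matrix of all pairwise comparisons, shows
that its row sums have a common law, and counts the small ones. We replace
these steps by one inequality about two randomly permuted copies of the noise:
if both copies are rejected, then so is the loser of their comparison. No rank
or dimension condition is needed. The deterministic upper bound in their theorem
and the guarantee for nonexchangeable noise follow by changing the noise law.
Two of their claims, a lower bound on the number of small rows and exact
equality at $2\alpha$, fail as printed, and we prove optimal replacements. We
also show that every tournament arises from some design, which gives the exact
worst-case Type I error.
\end{abstract}

\section{Introduction}

Permutation methods make it possible to test a regression coefficient at a
fixed sample size without knowing the distribution of the errors. We work with
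the linear model
\begin{equation}\label{eq:model}
Y=Z\beta+bX+\epsilon,
\end{equation}
in which $Z\in\RR^{n\times p}$ and $X\in\RR^n$ are fixed, and the hypothesis of
interest is $H_0:b=0$. The usual requirement on the noise is the following.

\begin{assumption}[Exchangeable noise]\label{as:exch}
$P\epsilon\overset{d}{=}\epsilon$ for every $n\times n$ permutation matrix $P$.
\end{assumption}

The cyclic permutation test of \citet{lei} has level $\alpha$ under this
assumption, but it needs roughly $p/\alpha$ observations. The residual
permutation test of \citet{wen} needs only $n>2p$, because it projects out the
original and the permuted nuisance covariates together. It pays for this with a
conservative minimum over permutations. The permutation-augmented linear model
regression test (PALMRT) of \citet{guan} drops the minimum, makes one paired
comparison for each random permutation, and has level $2\alpha$. The main
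theorem of \citet{li} gives the same level when the comparisons run over a fixed
group.

\begin{assumption}[Group permutation]\label{as:group}
$\PK=\{P_0,\dots,P_K\}$ consists of $N=K+1$ distinct permutation matrices and
contains the product of any two of them.
\end{assumption}

This paper addresses three questions about that theorem: (i) how little is
needed to prove it; (ii) what the exact worst case is; and (iii) whether its
nonexchangeable version needs a separate argument.

First, we obtain the bound $2\alpha$ from a single comparison between two
permuted copies of the noise. The argument is the pair of displays
\eqref{eq:loser} and \eqref{eq:key}, and its only outside ingredient is that a
variance is nonnegative. The theorem of \citet{li} also bounds, for each noise
vector, the size of a set $S$ of rejected permutations. We deduce the upper
bound as a special case. The printed lower bound is false, and we prove the best
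possible one in its place.

Second, we show that for $N\ge3$ and $1/N\le\alpha\le1/2$ the largest Type I
error, over all designs, groups of order $N$ and exchangeable noise laws, is
exactly $(2\lfloor\alpha N\rfloor-1)/N$. The factor $2$ is therefore
unimprovable at every level $\alpha\in(0,1/2]$. The example offered by
\citet{li} concerns only $\alpha=1/2$.

Finally, the total variation bound for nonexchangeable noise, including its
weighted form, follows by applying the first result to a symmetrized noise
vector.

Section~\ref{sec:prelim} describes the test and the earlier proofs.
Section~\ref{sec:main} contains the new proof and the sharpness results.
Section~\ref{sec:nonex} treats nonexchangeable noise, and
Section~\ref{sec:concl} concludes. None of our proofs relies on a cited result.

\medskip\noindent{\bf Notation.}
Permutation matrices have finite order, so $\PK$ is a group, and we take
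$P_0=I$. The orthogonal projector onto the column space of $(M,M')$, whatever
its rank, is $H^{M,M'}$. We set
$\theta(t)=\ind\{t>0\}+\frac12\ind\{t=0\}$, so that $\theta(t)+\theta(-t)=1$.

\section{Preliminaries}\label{sec:prelim}

\subsection{The grouped test}

For permutation matrices $A,B$ and a vector $e\in\RR^n$, let
$F(A,B;e)=(AX)^T(I-H^{AZ,BZ})e$. The test depends only on the differences
\[
D(A,B;e)=F(B,A;e)-F(A,B;e)=(BX-AX)^T(I-H^{AZ,BZ})e .
\]
We say that $A$ loses to $B$ when $D(A,B;e)>0$. The two statistics of
\citet{li}, which differ in their treatment of ties, are
\[
\phi=\frac1N\Big(1+\sum_{k=1}^K\ind\{D(I,P_k;Y)\ge0\}\Big),\qquad
\phi'=\frac1N\Big(1+\sum_{k=1}^K\theta\big(D(I,P_k;Y)\big)\Big).
\]
Their result is phrased through
\[
R_m(e)=\frac1N\sum_{k=0}^K\theta\big(D(P_m,P_k;e)\big),\qquad
S(e)=\{m:R_m(e)\le\alpha\}.
\]
Under $H_0$, Assumptions~\ref{as:exch} and~\ref{as:group}, and $p\le n/2$,
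Theorem~1 of \citet{li} asserts that
\begin{equation}\label{eq:claim}
\PP(\phi\le\alpha)\le\frac{\EE|S(\epsilon)|}{N},\qquad
\lfloor\alpha N\rfloor\le|S(e)|\le\lfloor2\alpha N\rfloor
\quad\text{for every }e .
\end{equation}
They note that the same applies to $\phi'$.

\subsection{The comparison-matrix proof}

The proofs of \citet{guan} and \citet{li} have four steps. They transfer a
permutation of the noise to the design. They embed the observed comparisons as
one row of an $N\times N$ matrix and show that all row sums have the same law.
They convert the rejection probability into the expected number of rows with a
small sum. They then bound that number by summing a principal submatrix.

The last step is the tournament count of \citet{landau}, used for the jackknife+
by \citet{jack}. It remains the basis of recent work such as \citet{bzb} and
\citet{gasparin}. Our proof of the level $2\alpha$ keeps the first step and
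replaces the other three.

\subsection{Related factor-two arguments}

The inequality we use is a probabilistic relative of Landau's count, and its
ingredients have precedents. \citet{thornblad} gives the integral form of the
count. The closest argument we know is the pairwise symmetry argument of
\citet{zhong}, also used by \citet{liuzhong}, which compares two independent
treatment assignments in a randomized experiment. Drawing two permutations and
using their quotient comes from \citet{ramdas}. \citet{br} show that, for a
prespecified statistic, a Monte Carlo test has level $2\alpha$ as soon as the
data and a copy are conditionally i.i.d. We use the same kind of pair, but our
comparisons need not come from ranking any statistic.

\section{From a comparison matrix to one random pair}\label{sec:main}

\subsection{Type I error of the grouped test}

\begin{theorem}\label{thm:main}
Let $X$ and $Z$ be arbitrary, let $\alpha\in[0,1]$, and let
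Assumption~\ref{as:group} hold. Suppose that $b=0$ in \eqref{eq:model} and that
$P\epsilon\overset{d}{=}\epsilon$ for all $P\in\PK$. Then:
\begin{enumerate}
\item[(a)] $\PP(\phi\le\alpha)\le\PP(\phi'\le\alpha)
\le\PP(R_0(\epsilon)\le\alpha)\le2\alpha$;
\item[(b)] $\PP(R_0(\epsilon)\le\alpha)=\EE|S(\epsilon)|/N$, and
$|S(e)|\le\lfloor2\alpha N\rfloor$ for every $e\in\RR^n$;
\item[(c)] if $\alpha<1$, then $|S(e)|>(2\alpha-1)N$ for every $e\in\RR^n$.
\end{enumerate}
\end{theorem}

Parts (a) and (b) give all of \eqref{eq:claim}, under weaker hypotheses, except
for the false lower bound. Part (c) replaces that bound.

\begin{proof}[Proof of (a)]
The matrix $I-H^{Z,PZ}$ annihilates $Z\beta$, so $D(I,P;Y)=D(I,P;\epsilon)$ and
\begin{equation}\label{eq:order}
\phi\ge\phi'=R_0(\epsilon)+\frac1{2N}.
\end{equation}
It remains to bound $\tau=\PP(R_0(\epsilon)\le\alpha)$. We use two symmetries,
\begin{equation}\label{eq:sym}
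D(B,A;e)=-D(A,B;e),\qquad D(A,B;e)=D(I,A^{-1}B;A^{-1}e).
\end{equation}
The first holds by definition. The second holds because inner products and
orthogonal projections are preserved when the isometry $A^{-1}$ is applied to
all of $AX,BX,AZ,BZ,e$.

Draw $A,B$ uniformly from $\PK$, independently of each other and of $\epsilon$.
Put
\[
\Delta=D(A,B;\epsilon),\qquad
\xi=\ind\{R_0(A^{-1}\epsilon)\le\alpha\},\qquad
\eta=\ind\{R_0(B^{-1}\epsilon)\le\alpha\}.
\]
Given $(A,B)$, the copy $A^{-1}\epsilon$ has the law of $\epsilon$. Hence
$\EE\xi=\tau$, and this copy is independent of $A^{-1}B$, which is uniform on
$\PK$. By \eqref{eq:sym}, averaging over $A^{-1}B$ gives
\begin{equation}\label{eq:loser}
\EE[\xi\,\theta(\Delta)]=\EE[\xi\,R_0(A^{-1}\epsilon)]\le\alpha\tau .
\end{equation}
Exchanging $A$ and $B$ gives $\EE[\eta\,\theta(-\Delta)]\le\alpha\tau$.
Therefore
\begin{equation}\label{eq:key}
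\tau^2\;\le\;\EE[\xi\eta]\;\le\;
\EE\big[\xi\,\theta(\Delta)+\eta\,\theta(-\Delta)\big]\;\le\;2\alpha\tau .
\end{equation}
The first inequality holds because $\xi,\eta$ are i.i.d.\ given $\epsilon$, so
that $\EE[\xi\eta]=\EE\big[\EE[\xi\mid\epsilon]^2\big]$. The second holds
because $\theta(\Delta)+\theta(-\Delta)=1$: if both copies are rejected, so is
the loser. Thus $\tau\le2\alpha$.
\end{proof}

\begin{proof}[Proof of (b) and (c)]
By \eqref{eq:sym}, $R_m(e)=R_0(P_m^{-1}e)$, that is,
$|S(e)|/N=\PP(R_0(A^{-1}e)\le\alpha)$. Averaging over the law of $\epsilon$
gives the identity in (b). Part (a), applied to the $\PK$-invariant noise
$A^{-1}e$, gives $|S(e)|\le2\alpha N$.

For (c), replacing $X$ by $-X$ turns each $R_m$ into $1-R_m$. Choose
$\gamma\in[0,1-\alpha)$ with $1-R_m(e)\le\gamma$ for all $m\notin S(e)$. Then
(b) at level $\gamma$ gives $N-|S(e)|\le2\gamma N<2(1-\alpha)N$.
\end{proof}

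\paragraph{Remark}
After \eqref{eq:order}, the proof uses only \eqref{eq:sym}, with $-D$ in place
of $D$ for part (c). It therefore covers the wider class considered by
\citet{li}, in which $F$ is any measurable function with
$F(A,B;Pe)=F(P^{-1}A,P^{-1}B;e)$.

In part (a), the group structure serves only to identify the law of $A^{-1}B$.
Let $A,B$ instead be i.i.d.\ from any distribution $\nu$ on permutation
matrices, and set $R^\nu(e)=\EE\,\theta(D(I,A^{-1}B;e))$. Under $H_0$ and
Assumption~\ref{as:exch}, displays \eqref{eq:loser} and \eqref{eq:key} hold
unchanged with $R^\nu$ for $R_0$, so $\PP(R^\nu(Y)\le\alpha)\le2\alpha$. This is
the PALMRT counterpart of \citet[Theorem~4 of the arXiv version]{ramdas}.

\subsection{Sharpness}

Applying Theorem~\ref{thm:main}(b) at level $\alpha-1/(2N)$ and using
\eqref{eq:order} gives the first bound below; the probability is zero if that
level is negative. The second follows because $N\phi$ is an integer, so
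$\phi\le\alpha$ implies $\phi'\le\lfloor\alpha N\rfloor/N$:
\begin{equation}\label{eq:exact}
\PP(\phi'\le\alpha)\le\frac{(\lfloor2\alpha N\rfloor-1)_+}{N},\qquad
\PP(\phi\le\alpha)\le\frac{(2\lfloor\alpha N\rfloor-1)_+}{N}.
\end{equation}
In particular, the equality $\PP(\phi'\le\alpha)=2\alpha$ in Proposition~2 of
\citet{li} cannot hold for any $\alpha>0$. Their example has constant $X$, $N=5$
and $\alpha=1/2$. There $R_0=1/2$, but $\phi'=3/5$.

Their conclusion that the factor $2$ cannot be improved is nevertheless correct.
To show this we use \emph{spike noise}: $\epsilon$ is a uniformly chosen
coordinate vector of $\RR^n$. Such noise is exchangeable. The first example is
the familiar worst case for mid-$p$-values; see \citet{wang} for background.

\begin{proposition}\label{prop:binary}
Let $n=N\ge2$, let $\PK$ be the group of cyclic shifts, let the columns of $Z$
be constant, and let $X$ have $s$ entries equal to $1$ and the rest equal to
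$0$. For every coordinate vector $e$, exactly $s$ of the values $R_m(e)$ equal
$s/(2N)$, and the others equal $(N+s)/(2N)$. Each of the following holds for a
suitable $s$:
\begin{enumerate}
\item[(i)] $|S(e)|=\lfloor2\alpha N\rfloor$, if $\alpha\le1/2$;
\item[(ii)] $|S(e)|$ is the least nonnegative integer exceeding $(2\alpha-1)N$,
if $\alpha<1$;
\item[(iii)] spike noise attains the first bound in \eqref{eq:exact}, if
$1/N\le\alpha\le1/2$.
\end{enumerate}
\end{proposition}

For instance, take $N=20$, $s=10$ and $\alpha=0.2$. Every $R_m(e)$ is $1/4$ or
$3/4$, so $S(e)$ is empty, while $\lfloor\alpha N\rfloor=4$. This refutes the
lower bound in \eqref{eq:claim}.

Proposition~\ref{prop:binary} relies on ties, which $\phi$ counts as losses.
Sharpness for $\phi$ requires comparisons that run in cycles. The nuisance
covariates can produce any such pattern. Recall that a tournament is an
orientation of a complete graph.

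\begin{proposition}\label{prop:universal}
Let $\Gamma$ be a group of order $N\ge3$ and $T$ a tournament on $N$ vertices.
There are a design $(X,Z)$ with $p\le n/2$ and a permutation group
$\PK\cong\Gamma$ such that, for every coordinate vector $e$, the arcs
\[
A\to B\quad\Longleftrightarrow\quad D(A,B;e)>0
\]
form a tournament on $\PK$ isomorphic to $T$. If $1/N\le\alpha\le1/2$, then for
a suitable $T$ and spike noise,
\[
\PP(\phi\le\alpha)=\frac{2\lfloor\alpha N\rfloor-1}{N}\quad\text{under }H_0 .
\]
Noise with i.i.d.\ continuous coordinates comes arbitrarily close to this value.
\end{proposition}

Both propositions are proved in full in Appendix~\ref{app:exch}.

\emph{Proof sketch of Proposition~\ref{prop:universal}.}
We attach a vector to each pair of group elements and write the orientation of
the pair into the signs of its entries. We choose $Z$ so that, within the span
of these vectors, projecting out $AZ$ and $BZ$ leaves only the vector of the
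pair $\{A,B\}$. A spike then reads off one sign.

\paragraph{Remark}
At $\alpha=(j+\frac12)/N$, Theorem~\ref{thm:main}(b) and
Proposition~\ref{prop:universal} say that a tournament has at most $2j+1$
vertices of out-degree at most $j$. Any proof of the upper bound in
\eqref{eq:claim} thus also proves this consequence of Landau's count. The
kinship between \eqref{eq:key} and that count comes from the statement itself.

\section{From invariant noise to arbitrary noise}\label{sec:nonex}

We now drop every assumption on $\epsilon$. Let $K\ge1$, fix $w_0\in[1/N,1)$,
and put $w_k=(1-w_0)/K$ for $k\ge1$. Define
\[
\psi(e)=\sum_{k=1}^Kw_k\ind\{D(I,P_k;e)<0\},\qquad
\mathbf F(e)=\big(F(P_i,P_j;e)\big)_{0\le i,j\le K}.
\]
The next result is Theorem~11 of \citet{li} when $w_0=1/N$, and the weighted
version from their supplement otherwise. Bounds of this form are due to
\citet{beyond}.

\begin{theorem}\label{thm:nonex}
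Under $H_0$ and Assumption~\ref{as:group}, for any noise law and any
$\alpha\in[0,1]$,
\[
\PP(\psi(Y)\ge1-\alpha)
\le2\alpha+\sum_{k=1}^Kw_k\,d_{TV}\big(\mathbf F(\epsilon),\mathbf F(P_k\epsilon)\big)
\le2\alpha+\sum_{k=1}^Kw_k\,d_{TV}(\epsilon,P_k\epsilon).
\]
\end{theorem}

The proof, in Appendix~\ref{app:nonex}, applies Theorem~\ref{thm:main}(a) to a
uniformly permuted copy of $\epsilon$, which is $\PK$-invariant whatever the law
of $\epsilon$. No weighted tournament lemma is needed.

\section{Conclusion}\label{sec:concl}

The level $2\alpha$ of grouped PALMRT follows from one comparison between two
copies of the noise. If $\tau$ is the rejection probability, both copies are
rejected with probability at least $\tau^2$, while the loser is rejected with
probability at most $2\alpha\tau$. The deterministic and nonexchangeable bounds
follow by applying this to other noise laws.

The designs in Proposition~\ref{prop:universal} have $n$ of order $N^3$, and
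their augmented matrices $(Z,PZ)$ are in general rank deficient. We have not
determined the worst case of $\phi$ for prescribed $n$ and $p$, and we have not
addressed the power analysis of \citet{li}.

\appendix
\begin{center}{\Large Supplementary material}\end{center}

\section{Proofs for exchangeable noise}\label{app:exch}

\subsection{Proof of Proposition~\ref{prop:binary}}

The entries of $PX-X$ sum to zero, so this vector is orthogonal to the columns
of $Z=PZ$. For the $j$th coordinate vector $e_j$ we therefore have
$D(I,P;e_j)=(PX)_j-X_j$. As $P$ runs over the cyclic shifts, $(PX)_j$ runs over
all entries of $X$.

If $X_j=1$, there are $s$ ties and no losses, so $R_0(e_j)=s/(2N)$. If $X_j=0$,
there are $s$ losses and $N-s$ ties, so $R_0(e_j)=(N+s)/(2N)$. Since
$R_m(e)=R_0(P_m^{-1}e)$ and $P_m^{-1}e$ runs over all coordinate vectors, the
first assertion follows.

For (i), take $s=\lfloor2\alpha N\rfloor$. Then $|S(e)|\ge s$, and
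Theorem~\ref{thm:main}(b) gives equality. For (ii), let $s$ be the integer named
there. Then $s\le N$ and $(N+s)/(2N)>\alpha$, so $|S(e)|\le s$, and
Theorem~\ref{thm:main}(c) gives equality. For (iii), take
$s=\lfloor2\alpha N\rfloor-1$. With probability $s/N$ the spike falls where
$X_j=1$, and then $\phi'=(s+1)/(2N)\le\alpha$ by \eqref{eq:order}. \qed

\subsection{Proof of Proposition~\ref{prop:universal}}

Identify the vertices of $T$ with $\Gamma$, whose identity is written $1$. For
$a\ne c$, put $t(a,c)=1$ if $a\to c$ in $T$ and $t(a,c)=-1$ otherwise.

\paragraph{The group.}
Index the coordinates of $\RR^n$ by pairs $(g,J)$, where $g\in\Gamma$ and $J$ is
a two-element subset of $\Gamma$. Thus $n=N\binom N2$. The matrices defined by
$(P_hv)(g,J)=v(h^{-1}g,J)$, for $h\in\Gamma$, form a permutation group
isomorphic to $\Gamma$.

\paragraph{One vector for each pair.}
For $a\ne c$, define $v_{a,c}\in\RR^n$ by
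\[
v_{a,c}(g,J)=t(g^{-1}a,g^{-1}c)\,\Big(1+\ind\big\{J=\{g^{-1}a,g^{-1}c\}\big\}\Big).
\]
Then $v_{c,a}=-v_{a,c}$ and $P_hv_{a,c}=v_{ha,hc}$. The vectors
$t(a,c)v_{a,c}$, one for each unordered pair, are linearly independent. Indeed,
their coordinates with $g=1$ form the identity matrix plus the all-ones matrix,
which is positive definite.

Let $\LL$ be the span of all these vectors and
$\LL_a=\operatorname{span}\{v_{a,c}:c\ne a\}$. Then $P_a\LL=\LL$ and
$P_a\LL_1=\LL_a$. Linear independence gives $\LL_a\cap\LL_c=\RR v_{a,c}$ for
$a\ne c$.

\paragraph{The design.}
Let the columns of $Z$ be a basis of the orthogonal complement of $\LL_1$ in
$\LL$. Then $p=\binom N2-(N-1)\le n/2$. Choose $X\in\LL$ with $X^Tv_{1,c}=-1$
for every $c\ne1$, which is possible by linear independence.

The columns of $P_aZ$ span the orthogonal complement of $\LL_a$ in $\LL$. Hence
$I-H^{P_aZ,P_cZ}$ acts on $\LL$ as the orthogonal projector onto
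$\LL_a\cap\LL_c=\RR v_{a,c}$. Moreover,
\[
(P_aX)^Tv_{a,c}=X^Tv_{1,a^{-1}c}=-1,\qquad
(P_cX)^Tv_{a,c}=-(P_cX)^Tv_{c,a}=1 .
\]
Since $P_cX-P_aX\in\LL$, it follows that
\[
D(P_a,P_c;e)=\frac{2\,v_{a,c}^Te}{\|v_{a,c}\|_2^2}\qquad\text{for all }e\in\RR^n .
\]
At the coordinate vector of $(g,J)$, this is nonzero and has sign
$t(g^{-1}a,g^{-1}c)$. So $P_a\mapsto g^{-1}a$ is the required isomorphism of
tournaments.

\paragraph{The extremal tournament.}
Let $k=\lfloor\alpha N\rfloor$, so that $1\le2k-1<N$. Place $2k-1$ vertices on a
circle, and let each point to its next $k-1$ neighbors. Let every other vertex
point to all vertices on the circle, and orient the remaining edges arbitrarily.
Each vertex on the circle has out-degree $k-1$.

If the spike falls at $(g,J)$, then $N\phi-1$ is the out-degree of $g^{-1}$ in
$T$. Under spike noise, $g^{-1}$ lies on the circle with probability $(2k-1)/N$,
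and then $\phi=k/N\le\alpha$. The reverse inequality is \eqref{eq:exact}.

\paragraph{Independent noise.}
Let $u_1,\dots,u_n$ be i.i.d.\ uniform on $(0,1)$, and put $\epsilon_i=u_i^M$.
As $M\to\infty$, the vector $\epsilon/\max_i\epsilon_i$ converges almost surely
to a spike at a uniform position. For $P\ne I$, the map $e\mapsto D(I,P;e)$ is
linear and is nonzero at every spike. Hence, almost surely, $\phi$ eventually
equals its value at the limiting spike. By dominated convergence,
$\PP(\phi\le\alpha)\to(2k-1)/N$. \qed

\section{Proof for nonexchangeable noise}\label{app:nonex}

\subsection{Proof of Theorem~\ref{thm:nonex}}

Under $H_0$ we have $\psi(Y)=\psi(\epsilon)$. Let $C=\{e:\psi(e)\ge1-\alpha\}$
and $\kappa=Nw_1\in(0,1]$, so that $w_0=\kappa/N+(1-\kappa)$. Since
$\ind\{t<0\}\le1-\theta(t)$, we have $\psi\le\kappa(1-R_0)$.

If $\kappa<1-\alpha$, then $C$ is empty and there is nothing to prove. Otherwise
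$C\subseteq\{e:R_0(e)\le\gamma\}$, where $\gamma=1-(1-\alpha)/\kappa\in[0,1]$.
Let $A$ be uniform on $\PK$ and independent of $\epsilon$. The noise $A\epsilon$
is $\PK$-invariant, so Theorem~\ref{thm:main}(a) gives
$\PP(A\epsilon\in C)\le2\gamma$. Thus
\begin{align*}
\sum_{k=0}^Kw_k\,\PP(P_k\epsilon\in C)
&=(1-\kappa)\,\PP(\epsilon\in C)+\kappa\,\PP(A\epsilon\in C)\\
&\le1-\kappa+2\kappa\gamma=2\alpha-(1-\kappa)\le2\alpha .
\end{align*}
Whether $e\in C$ is determined by $\mathbf F(e)$, so for every $k$,
\[
\PP(\epsilon\in C)\le\PP(P_k\epsilon\in C)
+d_{TV}\big(\mathbf F(\epsilon),\mathbf F(P_k\epsilon)\big).
\]
Averaging with the weights $w_k$ proves the first inequality of the theorem,
since the distance is zero for $k=0$. The second holds because applying the map
$\mathbf F$ cannot increase total variation distance. \qed

\end{document}
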